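# The Price of Settling on the Best Expert from Subgradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that from an unknown step $n_0$ onwards, one of $K$ experts leads the others in cumulative loss by a gap of order at least $\sqrt n$. For linear losses, Anderson and Leith (2019) give a deterministic method with $O(\sqrt{n_0})$ regret to that expert at every later step, and $O(\sqrt n)$ worst-case regret. We ask how much of this is possible for convex losses observed through one subgradient per step. Deterministic learners can have $\Omega(\sqrt n)$ regret even when the gap is linear. For randomised learners and a gap of order $n^a$, $1/2<a<1$, bounded regret is possible and we find the optimal exponent of $n_0$ in the bound. It is $1/(2a)$ for three or more experts and $\max\{1/2,(1-a)/(2a^2)\}$ for two. The best accompanying worst-case regret is $\Theta(\sqrt{n\log n})$.

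## 1. Introduction

A learner that stays within a constant of the best expert inherits whatever regret that expert has, however small. Anderson and Leith (2019) achieve this through a *gap property* of the lazy subgradient method: once an expert is far enough ahead, it receives all the weight. If this happens from step $n_0$ onwards, the learner's excess loss is at most $M(n_0)=O(\sqrt{n_0})$. We call $M(n_0)$ the *settling cost*.

Their analysis is for linear losses, and they remark that it extends to convex losses by linearisation. Linearisation does preserve the worst-case bound. Also, a learner that can evaluate every expert's loss keeps the whole result, by Jensen's inequality. But a gap in the true losses need not appear in the linearised ones. This raises the question of whether any learner that sees only the subgradient at its own action has a gap property, and at what cost.

The difficulty is that a subgradient at one expert gives only lower bounds on the relative losses of the others. A learner that has settled cannot afford to keep measuring those losses. If the lead changes hands near step $n_0$, the learner may have missed a difference of order $n_0$. For a gap of order $n^a$, that difference remains relevant until step $n_0^{1/a}$.

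We determine the resulting price. For $1/2<a<1$, the infimum of the exponents $\mu$ for which $M(n_0)=O(n_0^\mu)$ is achievable equals

$$
\mu_K(a)=\begin{cases}\max\left\{\dfrac12,\ \dfrac{1-a}{2a^2}\right\}&K=2,\\[2mm] \dfrac1{2a}&K\ge3.\end{cases}\tag{1}
$$

With two experts, the square-root exponent therefore survives exactly when $a\ge(\sqrt5-1)/2$. With three experts it survives for no $a<1$. For the $\sqrt n$ gap of Anderson and Leith, the settling cost is at least $n_0^{1-o(1)}$ for every $K\ge2$. We also show that a finite settling cost requires randomisation and rules out $O(\sqrt n)$ worst-case regret.

### 1.1 Related Work

Three lines of work are relevant. The first obtains small regret on easy sequences when all the experts' losses are observed. Mourtada and Gaïffas (2019) do this for Hedge. FlipFlop (de Rooij et al., 2014) and SMART (Banerjee et al., 2024) stay within a constant factor of Follow the Leader, so their regret is bounded whenever the leader eventually stops changing. These methods use cumulative losses that our learner cannot see.

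The second line protects one expert that is named in advance. Even-Dar et al. (2008) showed that constant regret to a fixed benchmark is compatible with nearly $\sqrt n$ regret to the best expert, but not with $O(\sqrt n)$ regret. See also Kapralov and Panigrahy (2011) and the $(A,B)$-Prod algorithm of Sani et al. (2014). Lemma 2 below is a reduction to this trade-off. The subroutine in the Appendix is a variant of these algorithms, combining Prod (Cesa-Bianchi et al., 2007) with weight sharing (Herbster and Warmuth, 1998). Our problem is to decide which expert to protect.

The third line restricts the feedback. Adaptive guarantees from one gradient per step are given by Gaillard et al. (2014), van Erven and Koolen (2016) and Asgari (2026). They concern variance or curvature rather than a gap in the true cumulative losses. Seldin and Slivkins (2014) study adversarial bandits with a cumulative gap, where the regret bounds grow with the horizon. Our lower bounds use change of measure in the manner of Lai and Robbins (1985). Our algorithm estimates a difference of function values from a gradient at a random intermediate point, a known device used for example by Cutkosky et al. (2023). We know of no earlier bounds on the settling cost under subgradient feedback.

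## 2. Preliminaries

Let $\mathcal S$ be the simplex with vertices $e_1,\dots,e_K$, whose points are mixtures of the actions proposed by $K\ge2$ experts. Convex losses $f_1,f_2,\dots:\mathcal S\to\mathbb R$ are fixed in advance, together with measurable subgradient selections satisfying $\|\nabla f_i\|_\infty\le1$. At step $i$ the learner chooses $x_i\in\mathcal S$, possibly at random, and observes only $\nabla f_i(x_i)$. Write

$$
\mathcal L_{k,n}=\sum_{i=1}^nf_i(e_k),\qquad \mathcal R_n(k)=\sum_{i=1}^nf_i(x_i)-\mathcal L_{k,n},\qquad \tilde{\mathcal R}_n=\max_k\mathcal R_n(k).
$$

Against any benchmark, the learner's regret is the best expert's regret plus $\tilde{\mathcal R}_n$.

Fix $a\in(1/2,1)$ and $\gamma>0$, and put $g(n)=\gamma n^a$. Expert $k$ *leads from* $n_0$ if

$$\mathcal L_{l,n}-\mathcal L_{k,n}\ge g(n)\qquad\text{for all } l\ne k\text{ and }n\ge n_0 .$$

The settling cost $M(n_0)\in[0,\infty]$ of a learner is the least nonnegative number such that $\mathbb E\tilde{\mathcal R}_n\le M(n_0)$ for all $n\ge n_0$ whenever some expert leads from $n_0$. It is nondecreasing in $n_0$. We call the learner *efficient* if $M(n_0)$ is finite for every $n_0$. The learner may know $a$ and $\gamma$, but not $n_0$.

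We treat $K,a,\gamma$ as constants, and fix $n_*$ such that $g(n)\le n/5$ for $n\ge n_*$. Since $\mathcal R_n(k)\le2n$, for a random loss sequence and any $n\ge n_0$ we have

$$
\Pr(k\text{ leads from }n_0)\ge1-1/n\quad\Longrightarrow\quad\mathbb E\mathcal R_n(k)\le M(n_0)+2.\tag{2}
$$

Lower bounds pass from $K'$ experts to $K>K'$ experts. Given losses $f_i'$ for $K'$ experts, put
$$f_i(x)=\tfrac12f_i'(x')+\tfrac12\textstyle\sum_{k>K'}x_k,$$
where $x'$ moves the weight of the extra experts to expert 1. A learner for $f$ then gives a learner for $f'$ with at most twice the regret. A lead of $2g$ from $n_0\ge n_*$ in $f'$ gives a lead of $g$ from $n_0$ in $f$. It therefore suffices to prove lower bounds for $K=2$ and $K=3$, with $\gamma$ arbitrary. When $K=2$ we write $u\in[0,1]$ for the weight on expert 2 and regard losses as functions of $u$.

The following losses are hard to tell apart near $u=0$, although they differ at $u=1$.

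**Example 1.** A *ramp with drift* $\varepsilon$ is the function $\xi u$, where $\xi$ is a random sign with mean $\varepsilon$. It is *fair* if $\varepsilon=0$. A *wall* is the function $w(u)=|u-V|-|V|$, where $V$ is uniform on $[-1/4,1/4]$. Its slope at $u$ is a random sign with mean $\varphi(u)=\min\{4u,1\}$, and

$$
w(0)=0,\qquad \tfrac12\le w(1)\le1,\qquad \mathbb Ew(u)=\int_0^u\varphi\ \ge\ \frac{\varphi(u)^2}8.\tag{3}
$$

The *history* consists of the learner's random seed and its observations. We compare histories using the chain rule for relative entropy and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For random signs with means $p$ and $q$ we use

$$
\mathrm{KL}(p\,\|\,q)\le\frac{(p-q)^2}{1-q^2}.\tag{4}
$$

## 3. Deterministic Learners Have No Gap Property

We begin with a bound that applies to the lazy subgradient method, with any bias and any deterministic rule for adapting its step size.

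**Theorem 1 (Deterministic Learners).** *Let $K=2$. For every deterministic learner and every $n$, there is a loss sequence in which one fixed expert beats the other by at least $1/10$ at every step, and yet $\tilde{\mathcal R}_n\ge\sqrt n/160$. Hence no deterministic learner is efficient, for any $K\ge2$.*

**Proof.** Let $\lambda=1/(10\sqrt n)$ and $G_0=0$. Answer the action $u_i$ with the slope $\xi_i=1/2$ if $2u_i-1+\lambda G_{i-1}\ge0$, and with $\xi_i=-1/2$ otherwise. Put $G_i=G_{i-1}+\xi_i$. Stop at the first step $\tau$ with $|G_\tau|\ge\sqrt n$ or $\tau=n$. These answers are consistent with both of the sequences

$$
\begin{aligned}
f_i^{(1)}(u)&=\xi_i(u-u_i)+(1-\xi_i)\left(u-u_i-\tfrac1{20}\right)^+,\\
f_i^{(2)}(u)&=\xi_i(u-u_i)+(1+\xi_i)\left(u_i-\tfrac1{20}-u\right)^+ .
\end{aligned}
$$

If $\xi_i=-1/2$ then $u_i\le0.55$, and if $\xi_i=1/2$ then $u_i\ge0.45$. It follows that in $f^{(k)}$ expert $k$ is better by at least $1/10$ at every step.

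The regrets in the two sequences are $\sum\xi_iu_i$ and $\sum\xi_i(u_i-1)$. The larger is $(U+|G_\tau|)/2$, where $U=\sum_{i\le\tau}\xi_i(2u_i-1)$. By the choice of $\xi_i$, and since $|G_\tau|\le2\sqrt n$,

$$
U\ge-\lambda\sum_{i\le\tau}\xi_iG_{i-1}=\frac{\lambda\tau}8-\frac{\lambda G_\tau^2}2\ge\frac{\lambda\tau}8-\frac{|G_\tau|}{10}.
$$

Either stopping condition now gives regret at least $\sqrt n/160$. After step $\tau$, continue the first sequence with the loss $u$ and the second with $-u$. This does not decrease either regret. ∎

## 4. Lower Bounds for Randomised Learners

Throughout this section we fix an efficient learner and write $M_*=M(n_*)$.

### 4.1 Hiding a Lead

Let $P$ be the random sequence $f_i(x)=\sum_{k\ge2}w_{k,i}(x_k)$, where the $w_{k,i}$ are independent walls.

**Lemma 1 (Hidden Walls).** *There is a $t_1$ such that the following holds for every $k\ge2$ and $t>t_1$. Replacing the walls $w_{k,i}$, $t_1<i\le t$, by independent fair ramps changes the law of the history up to step $t$ by at most $1/10$ in total variation.*

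**Proof.** Under $P$, expert 1 always leads from $n_*$. By (3),
$$\sum_{i\ge1}\sum_{k\ge2}\mathbb E\varphi(x_{k,i})^2\le8M_*.$$
Choose $t_1$ so that the terms with $i>t_1$ sum to at most $1/50$. By (4), the relative entropy of the original history with respect to the modified one is at most $1/50$. Now apply Pinsker's inequality. ∎

The same bound holds at later steps if both sequences are continued in the same way, independently of the past.

### 4.2 Two Experts

A hidden lead obliges the learner to protect expert 1 whatever slopes it sees next. This gives the first bound.

**Lemma 2 (Worst Case).** *For $K=2$, the worst-case value of $\mathbb E\tilde{\mathcal R}_n$ is $\Omega(\sqrt{n\log n})$, and $M(n_0)=\Omega(\sqrt{n_0\log n_0})$.*

**Proof.** Let $n$ be large. Use $P$ for $4n$ steps, then losses $\xi_iu$ with fixed signs $\xi_i$ for $n$ steps, and then the loss $u$ forever. Expert 1 is ahead by at least $s/5$ at every step $s$, so it leads from $n_*$.

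Let $\bar u_i$ be the expected action, which is a function of the signs before step $i$. The first $4n$ steps contribute nonnegative expected regret to expert 1. Hence, for every choice of signs,

$$
X:=M_*-\sum_{4n<i\le5n}\xi_i\bar u_i\ \in\ [0,M_*+n].
$$

For independent fair signs, $\mathbb E_0X=M_*$. Now draw the signs independently with mean $-\varepsilon$, where $\varepsilon^2=(\log n)/(16n)$. The likelihood ratio has fourth moment $(1+6\varepsilon^2+\varepsilon^4)^n$ under fair signs. Hölder's inequality therefore gives

$$
M_*+\varepsilon\sum_{4n<i\le5n}\mathbb Eu_i=\mathbb EX\le\left(M_*(M_*+n)^{1/3}\right)^{3/4}e^{2n\varepsilon^2}=O(n^{3/8}).
$$

So the sum of the $\mathbb Eu_i$ is $o(n)$.

Next replace the walls after step $t_1$ by fair ramps. By Lemma 1, this sum is now at most $n/10+o(n)\le n/2$. Fair ramps contribute zero expected regret, and so
$$\mathbb E\mathcal R_{5n}(2)\ge\varepsilon n/2-2t_1=\Omega(\sqrt{n\log n}).$$
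Fix a realisation of the first $5n$ losses that attains this bound, and continue it with $-u$. Then $\mathcal R_s(2)$ is nondecreasing for $s\ge5n$, and expert 2 leads from $13n$. Both claims follow. ∎

For smaller gaps we can hide two leads in succession. After the first, the learner cannot rule out expert 1. It must then pay to check that the lead of expert 2 is still growing.

**Lemma 3 (Two Experts).** *For $K=2$ and $a<1/\sqrt2$ we have $M(n_0)=\Omega\big(n_0^{(1-a)/(2a^2)}\big)$.*

**Proof.** For large $t$ put

$$
N=\Big\lfloor\Big(\frac t{8\gamma}\Big)^{1/a}\Big\rfloor,\quad H=\Big\lfloor\frac{\sqrt N}{100}\Big\rfloor,\quad s=\Big\lfloor\Big(\frac H{4\gamma}\Big)^{1/a}\Big\rfloor,\quad\delta=\frac Hs,\quad\varepsilon=\frac1{10\sqrt N}.
$$

Then $g(N)\le t/8$ and $g(s)\le H/4$. Each of $\sqrt t,\ H,\ t,\ s,\ N,\ t^2$ exceeds the previous one by a factor that is a positive power of $t$. Also
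$$1/\delta=\Theta(s^{1-a})=\Theta\big(t^{(1-a)/(2a^2)}\big).$$
Define two sequences of independent losses as follows.

| Steps | $Q_1$ | $Q_2$ |
|---|---|---|
| $(0,t_1]$ | wall $w(u)$ | wall $w(u)$ |
| $(t_1,t]$ | wall $w(u)$ | fair ramp |
| $(t,t+H]$ | $-u$ | $-u$ |
| $(t+H,s]$ | $0$ | $0$ |
| $(s,N]$ | ramp with drift $\varepsilon$ | $w(1-u)$ with probability $\delta$, otherwise a fair ramp |
| after $N$ | $u$ | $-u$ |

*The leads.* We claim that with probability at least $1-1/N$, expert 1 leads from $n_*$ under $Q_1$, and expert 2 leads from $t+H$ under $Q_2$. After step $N$ the lead grows faster than $g$, so only steps up to $N$ need checking.

Under $Q_1$, the lead at a step $n\le t$ is at least $n/2$. By Hoeffding's inequality, all partial sums of the ramp slopes exceed $-t/4$ except with probability at most $Ne^{-t^2/(32N)}$. On that event, the lead throughout $[t,N]$ is at least $t/4-H\ge g(N)$.

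Under $Q_2$, the lead throughout $[t+H,s]$ is at least $3H/4$, except with probability $e^{-\Omega(H^2/t)}$. Its next increments lie in $[-1,1]$ and have mean at least $\delta/2$, whereas
$$g(s+r)\le g(s)(1+r/s)\le H/4+\delta r/4.$$
A failure at step $s+r$ thus requires a deviation of $H/2+\delta r/4$ in a sum of $r$ increments. This has probability at most $e^{-H\delta/4}$. Since $H\delta=\Theta(s^{2a-1})$, a union bound proves the claim.

*The cost of checking.* Let $D=\mathbb E_{Q_2}\sum_{s<i\le N}\varphi(1-u_i)^2$. Under $Q_2$, every step in $(t_1,s]$ contributes nonnegative expected regret to expert 2. By (2) and (3),

$$
\delta D/8-2t_1\le M(t+H)+2.\tag{5}
$$

It remains to show that $D>1/(100\delta^2)$, since (5) then gives $M(2t)=\Omega(1/\delta)$.

*Checking is necessary.* Suppose that $D\le1/(100\delta^2)$. Then $D=O(s^{2-2a})=o(N)$. Since $\varphi(1-u)=1$ for $u\le3/4$,

$$
\mathbb E_{Q_2}\sum_{s<i\le N}u_i\ge\tfrac34(N-s-D)=\left(\tfrac34-o(1)\right)N.
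$$

Let $Q$ follow $Q_2$ up to step $s$ and $Q_1$ afterwards. At a step in $(s,N]$, the observed slope has conditional mean $-\delta\varphi(1-u_i)$ under $Q_2$ and $\varepsilon$ under $Q$. By (4), the histories up to step $N$ satisfy

$$
\mathrm{KL}(Q_2\,\|\,Q)\le3(\delta^2D+N\varepsilon^2)\le0.06.
$$

Hence $\mathrm{TV}(Q_2,Q)\le1/5$, while Lemma 1 gives $\mathrm{TV}(Q,Q_1)\le1/10$. It follows that $\mathbb E_{Q_1}\sum_{s<i\le N}u_i\ge0.4N$, and so

$$
\mathbb E_{Q_1}\mathcal R_N(1)\ge0.4\,\varepsilon N-H\ge0.03\sqrt N.
$$

For large $t$ this contradicts the bound $M_*+2$ given by (2). ∎

### 4.3 More Than Two Experts

With a third expert, the learner can be made to abandon expert 1 without knowing which expert should replace it.

**Lemma 4 (Three Experts).** *For $K=3$ we have $M(n_0)=\Omega\big(n_0^{1/(2a)}\big)$.*

**Proof.** For large $t$ let $N=\lfloor(t/(8\gamma))^{1/a}\rfloor$ and $\varepsilon=1/(4\sqrt N)$. For $k\in\{2,3\}$ define $Q_k$ as follows.

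- Up to step $t$, use $P$ with the walls of expert $k$ replaced by fair ramps after step $t_1$.
- For $t<i\le N$, use $f_i(x)=x_1+\xi_i(x_3-x_2)/2$. The signs $\xi_i$ are independent, with mean $\varepsilon$ if $k=2$ and $-\varepsilon$ if $k=3$.
- After step $N$, use $f_i(x)=-x_k$.

At a step $n\in[4t,N]$, expert $k$ is ahead of expert 1 by at least $(n-t)/2-t\ge t/2$. It is ahead of the remaining expert by at least $t/2-t_1$ plus a sum of at most $N$ independent signs with nonnegative means. All these sums exceed $-t/4$, except with probability at most $Ne^{-t^2/(32N)}\le1/N$. Since $g(N)\le t/8$, expert $k$ then leads from $4t$. By (2),
$$\mathbb E_{Q_k}\mathcal R_N(k)\le M(4t)+2.$$

To pass from $Q_2$ to $Q_3$, restore the walls of expert 2, reverse the drift, and then replace the walls of expert 3. By Lemma 1 and (4), the histories satisfy

$$
\mathrm{TV}(Q_2,Q_3)\le\frac1{10}+\sqrt{\frac{2N\varepsilon^2}{1-\varepsilon^2}}+\frac1{10}\le\frac35.
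$$

Let $Z=\sum_{t<i\le N}(1+x_{3,i}-x_{2,i})/2$, which lies in $[0,N-t]$. Under $Q_k$, steps in $(t_1,t]$ contribute nonnegative expected regret to expert $k$. Therefore

$$
\mathbb E_{Q_2}\mathcal R_N(2)\ge\varepsilon\,\mathbb E_{Q_2}Z-2t_1,\qquad\mathbb E_{Q_3}\mathcal R_N(3)\ge\varepsilon\,\mathbb E_{Q_3}(N-t-Z)-2t_1.
$$

The right-hand sides sum to at least $\frac25\varepsilon(N-t)-4t_1$. Hence $M(4t)=\Omega(\sqrt N)=\Omega(t^{1/(2a)})$. ∎

Lemmas 2–4 and the reduction in Section 2 give our main lower bound. Note that $\mu_2(a)=1/2$ for those $a$ not covered by Lemma 3.

**Theorem 2 (Limits of Efficiency).** *For every $K\ge2$, every efficient learner satisfies the following.*

1. *Distinct Experts.* $M(n_0)=\Omega\big(n_0^{\mu_K(a)}+\sqrt{n_0\log n_0}\big)$.
2. *Worst Case.* *The supremum of $\mathbb E\tilde{\mathcal R}_n$ over loss sequences is $\Omega(\sqrt{n\log n})$.*

## 5. Budgeted Probing Method

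We now show that these exponents cannot be raised. The algorithm keeps a budget for each expert, which is an amount of regret that it can afford against that expert. A budget grows when the learner is seen to have gained on that expert, or when the expert is shown not to be leading yet. The budgets pay for measurements of the other experts.

### 5.1 The Algorithm

Fix $\mu\in(\mu_K(a),1)$. For $\rho>0$ put

$$\nu=\tfrac12+\rho,\qquad\alpha=a-\rho,\qquad\kappa=1+\rho.$$

By (1) we can choose $\rho$ so small that $\nu<\alpha$, $\nu\le\mu$, and one of the following holds:

- **(A)** $\alpha\mu\ge\kappa\nu$.
- **(B)** $K=2$, $\ \alpha\mu<\kappa\nu$ and $\ \alpha^2\mu>\kappa\nu(\kappa-\alpha)$.

Epoch $j$ consists of the steps $2^j<i\le2^{j+1}$. The learner acts arbitrarily before epoch $j_1$, which is a sufficiently large constant depending on $K,a,\mu,\rho$. Write $\theta_j=\sqrt{j2^j}$. In this section $C$ denotes constants depending only on $K$.

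**Budgets.** In each epoch the learner runs tests $(k,m)$, defined below. Such a test is designed to *fire* when expert $k$ falls behind the learner's base action by about $2^m$ within the epoch. At the start of epoch $j\ge j_1$, compute the following in order, with empty maxima equal to zero.

1. $c_k(j)$ is the largest $m$ such that a test $(k,m)$ has fired in an earlier epoch.
2. $h_k(j)=\max_{j_1\le p<j}m_k(p)$ is the scale of the losses of expert $k$ that may have gone unnoticed.
3. Expert $k$ is *certified at* $j$ if $\max\{c_k(j),h_k(j)\}\le\alpha j$.
4. $r_k(j)$ is the last epoch, up to and including $j$, at which an expert other than $k$ was certified.
5. The budget exponent is $b_k(j)=\max\{c_k(j),\ \mu r_k(j)\}$.
6. The lowest level to be tested is $m_k(j)=\max\{\nu j,\ \kappa j-\min_{l\ne k}b_l(j)\}$.

Every expert is certified at $j_1$, so $r_k$ is well defined. The quantities $c_k,h_k,r_k,b_k$ are nondecreasing in $j$. The *anchor* of epoch $j$ is an expert with the smallest $b_k(j)$.

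**Base actions.** In each epoch, restart the rule of Lemma 8 in the Appendix with this anchor. From inputs $\hat\ell_i$ with $\|\hat\ell_i\|_\infty\le2$, it produces base actions $v_i\in\mathcal S$ such that

$$
\sum_{i\in\mathcal I}\hat\ell_i^T(e_k-v_i)\ge
\begin{cases}-C\theta_j&\text{for every $k$ and every interval $\mathcal I$ in the epoch,}\\
-C2^{-j/2}&\text{if $k$ is the anchor and $\mathcal I$ is an initial interval.}\end{cases}\tag{6}
$$

**Tests.** For each $k$ and each integer $m$ with $m_k(j)\le m\le j$, start a test $(k,m)$ with counter zero and rate $q_m=400j\,2^{j-2m}$. The rates sum to at most $Cj2^{-2\rho j}\le1/2$. At each step the learner does exactly one of the following.

- With probability $1/2$, it plays $v_i$ and sets $\hat\ell_i=2\nabla f_i(v_i)$.
- For each running test $(k,m)$, with probability $q_m$, it plays a uniformly random point $x_i$ of the segment $[v_i,e_k]$. It adds $\nabla f_i(x_i)^T(e_k-v_i)$ to that test's counter and sets $\hat\ell_i=0$.
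- With the remaining probability, it plays $v_i$ and sets $\hat\ell_i=0$.

A test fires, and stops running, once its counter is at least $q_m2^m$. All tests are discarded at the end of the epoch.

### 5.2 Only One Expert Needs Protection

The base rule may lose order $\theta_j$ to every expert except the anchor. The next lemma shows that their budgets cover this. It holds for every pattern of firings, and it is where the two exponents in (1) arise.

**Lemma 5 (One Small Budget).** *In every epoch $j\ge j_1$, at most one expert has $b_k(j)<\nu j$.*

**Proof.** If an expert is certified at $j$, then every other expert has $b_l(j)\ge\mu j\ge\nu j$, and the conclusion holds at $j$.

*Case (A).* We show by induction on $j$ that $b_k(j)<\nu j$ implies that $k$ is certified at $j$. Suppose it is not. Since $c_k(j)<\nu j$, we have $h_k(j)>\alpha j$. So for some $p<j$ and $l\ne k$,

$$0\le b_l(p)<\kappa p-\alpha j<\nu p,$$

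where we used $\kappa-\alpha<1/2$. By induction, $l$ was certified at $p$. The display also gives $p>\alpha j/\kappa$. Hence $b_k(j)\ge\mu p>\alpha\mu j/\kappa\ge\nu j$, a contradiction.

*Case (B).* Fix an epoch $J$ at which neither expert is certified. Let $t<J$ be the last epoch at which one was. For $t<j\le J$ and either expert $k$,

$$
h_k(j)\le\alpha j\quad\Longrightarrow\quad b_k(j)\ge c_k(j)>\alpha j.\tag{7}
$$

Consider a triple $(s,\beta,k)$ with $t<s\le J$ and $\beta\ge\nu j_1$. Write $l$ for the other expert and $N=\lceil\kappa\beta/(\alpha\mu)\rceil$. Call the triple a *phase* if

$$
s<N,\qquad b_l(s)\ge\beta,\qquad h_l(s)\le\kappa\beta/\mu,\qquad h_k(s)\le\alpha s.
$$

If $k$ was certified at $t$, then $(t+1,\mu t,k)$ is a phase. Indeed, $b_l(t)\ge\mu t$, which gives $m_k(t)=\nu t$ and so $h_k(t+1)\le\alpha t$. Also $h_l(t+1)\le\kappa t$, and $t+1<\kappa t/\alpha$ because $j_1$ is large.

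Now take any phase. For $s\le j\le J$, the definition of $m_k$ gives

$$
h_k(j)\le\max\{\alpha j,\ \kappa j-\beta\}.\tag{8}
$$

Thus (7) applies to $k$ at $j=s$, and at every $j\in[s,J]$ with $j\le\beta/(\kappa-\alpha)$. By monotonicity,

$$
b_k(j)\ge\alpha\min\Big\{j,\ \frac\beta{\kappa-\alpha}-1\Big\}\qquad(s\le j\le J).
$$

By the last inequality in (B), and since $\beta$ is large, $\alpha(\beta/(\kappa-\alpha)-1)\ge\nu N$. Hence

$$
b_k(j)\ge\nu j\qquad(s\le j\le\min\{J,N\}).\tag{9}
$$

If $J\le N$, this proves the lemma at $J$. Otherwise we check that $(N,\nu N,l)$ is a phase, with the roles of the experts exchanged.

- We have $N<\lceil\kappa\nu N/(\alpha\mu)\rceil$, because $\alpha\mu<\kappa\nu$.
- We have $b_k(N)\ge\nu N$, by (9).
- We have $h_k(N)\le\kappa\nu N/\mu$, by (8). For the first term of (8), use $\alpha<\kappa\nu/\mu$. For the second, use $\beta\ge\alpha\mu N/\kappa-1$ together with $\rho N\ge1$ and
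$$\frac{\alpha\mu}\kappa+\frac{\kappa\nu}\mu\ge2\sqrt{\alpha\nu}\ge2\nu=\kappa+\rho.$$
- By (9), $m_l(j)=\nu j$ for $s\le j<N$. Hence $h_l(N)\le\max\{\kappa\beta/\mu,\nu N\}\le\alpha N$.

The starting epochs of successive phases strictly increase, so eventually a phase has $J\le N$. ∎

### 5.3 Regret

Put

$$
d_{k,i}=f_i(e_k)-f_i(v_i),\qquad \tilde d_{k,i}=d_{k,i}+(\hat\ell_i-\nabla f_i(v_i))^T(e_k-v_i).
$$

The differences $\tilde d_{k,i}-d_{k,i}$ have conditional mean zero and absolute value at most 2. By convexity, $\tilde d_{k,i}\ge\hat\ell_i^T(e_k-v_i)$, so sums of $\tilde d_{k,i}$ also obey the lower bounds (6).

While a test $(k,m)$ runs, the increment of its counter has conditional mean $q_md_{k,i}$. This follows by integrating the slope of $f_i$ along the segment $[v_i,e_k]$.

Call epoch $j$ *good* if both of the following hold throughout it, and *bad* otherwise.

- The counter of each test $(k,m)$ is within $q_m2^{m-1}$ of $q_m\sum_id_{k,i}$, where the sum is over the steps for which the test has run.
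- For each $k$, the partial sums of $\tilde d_{k,i}-d_{k,i}$ from the start of the epoch have absolute value at most $9\theta_j$.

Let $I$ be the last bad epoch, with $I=j_1$ if there is none.

**Lemma 6 (Reliable Tests).** *$\mathbb E4^I$ is bounded by a constant independent of the losses.*

**Proof.** We use Freedman's (1975) inequality. If a martingale starts at zero, has differences bounded by $B$, and has predictable variation at most $V$, then its absolute value reaches $x$ with probability at most $2\exp(-x^2/(2V+2Bx/3))$.

For a test, take $B=4$, $V=4q_m2^j$ and $x=q_m2^{m-1}$. The failure probability is at most
$$2\exp\left(-\frac{q_m4^m}{40\cdot2^j}\right)=2e^{-10j}.$$
The maximal Azuma–Hoeffding inequality gives the same bound for the second condition, for each $k$. Thus epoch $j$ is bad with probability at most $2K(j+1)e^{-10j}$, which remains summable after multiplication by $4^j$. ∎

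**Lemma 7 (Regret and Budgets).** *Let step $n$ lie in epoch $J\ge j_1$. For every expert $k$,*

$$
\mathbb E\mathcal R_n(k)=O(\sqrt{n\log n})\qquad\text{and}\qquad\mathbb E\mathcal R_n(k)\le\mathbb E\,2^{\mu r_k(J)}+O(1).
$$

**Proof.** Truncate epoch $J$ at step $n$. By convexity, a uniform point of $[v_i,e_l]$ has expected loss at most $f_i(v_i)+d_{l,i}/2$. Let $\pi_i$ be the total rate of the running tests on $k$. Taking conditional expectations at each step gives

$$
\mathbb E\mathcal R_n(k)\le O(1)+\mathbb E\sum_{j=j_1}^J(Z_j-Y_j),\qquad Y_j=\sum_{i\in\text{epoch }j}\Big(1-\frac{\pi_i}2\Big)\tilde d_{k,i},
$$

where $Z_j$ is half the sum of the final counters of the epoch's tests on experts other than $k$.

A counter never exceeds $q_m2^m+2\le402j\,2^{j-m}$. For $l\ne k$ we have $m_l(j)\ge\max\{\nu j,\kappa j-b_k(j)\}$. Summing over the tests gives

$$
Z_j\le Cj\,2^{\min\{j/2,\ b_k(j)\}-\rho j}.\tag{10}
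$$

The weights $1-\pi_i/2$ lie in $[3/4,1]$. Within an epoch they are nondecreasing, and they change only when a test on $k$ fires. By summation by parts, $Y_j$ equals the initial weight times the sum of $\tilde d_{k,i}$ over the epoch, plus a nonnegative combination of sums over final intervals with total coefficient at most $1/4$. So (6) gives three bounds.

1. In every case, $Y_j\ge-C\theta_j$.
2. If $k$ is the anchor and no test on $k$ fires, then $Y_j\ge-C2^{-j/2}$.
3. If the epoch is good and a test $(k,m)$ fires, then $Y_j\ge2^{m-2}$.

For the third bound, the sum of $d_{k,i}$ up to the firing is at least $2^{m-1}$. Hence the sum of $\tilde d_{k,i}$ over the epoch is at least $2^{m-1}-C\theta_j$, and $Y_j\ge\frac38 2^m-C\theta_j$. This is at least $2^{m-2}$ because $m\ge\nu j$ and $j_1$ is large.

The first bound and (10) give $Z_j-Y_j=O(\theta_j)$ as an upper bound. Summing over epochs proves the first claim. It also shows that the epochs $j\le I$ contribute at most $O(2^I)$.

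Consider an epoch $j>I$. If $k$ is not the anchor, then $b_k(j)\ge\nu j$ by Lemma 5, so $\theta_j\le j2^{b_k(j)-\rho j}$. In all cases, therefore,
$$Z_j-Y_j\le Cj\,2^{b_k(J)-\rho j},$$
and we may subtract $2^{m-2}$ from the right-hand side if a test $(k,m)$ fires. Since $j_1$ is large,

$$
\sum_{j\ge j_1}Cj\,2^{b_k(J)-\rho j}\le2^{b_k(J)-2}\le2^{c_k(J)-2}+2^{\mu r_k(J)}.
$$

If the firing that defines $c_k(J)$ occurred after epoch $I$, it cancels the term $2^{c_k(J)-2}$. Otherwise $c_k(J)\le I$. Thus
$$\sum_j(Z_j-Y_j)\le2^{\mu r_k(J)}+O(2^I),$$
and Lemma 6 completes the proof. ∎

It remains to show that $r_k$ stops growing once expert $k$ leads.

**Theorem 3 (Budgeted Probing Efficiency).** *For every $K\ge2$ and every $\mu\in(\mu_K(a),1)$, the budgeted probing method satisfies the following.*

1. *Distinct Experts.* $M(n_0)\le n_0^\mu+O(1)$.
2. *Worst Case.* *On every loss sequence, $\mathbb E\tilde{\mathcal R}_n\le O(\sqrt{n\log n})$.*

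**Proof.** The losses are fixed in advance, so $\mathbb E\tilde{\mathcal R}_n=\max_k\mathbb E\mathcal R_n(k)$. The worst case therefore follows from Lemma 7.

Suppose that $k$ leads from $n_0$, and that some $l\ne k$ is certified at an epoch $j$ with $2^j\ge n_0$. We bound $\mathcal L_{l,2^j}-\mathcal L_{k,2^j}$ from above. The steps up to the end of epoch $I$ contribute at most $2^{I+2}$.

Consider an epoch $p$ with $I<p<j$, and let $m=\lfloor\alpha j\rfloor+1$. If $m>p$, the sum of $d_{l,i}$ over the epoch is at most $2^{p+1}\le2^m$. If $m\le p$, then the test $(l,m)$ was run because $m>h_l(j)$, and it did not fire because $m>c_l(j)$. Since the epoch is good, the sum is then at most $2^{m+1}$. Also, the sum of $d_{k,i}$ over a good epoch $p$ is at least $-C\theta_p$. Altogether,

$$
\gamma2^{aj}\le\mathcal L_{l,2^j}-\mathcal L_{k,2^j}\le2^{I+2}+j\left(2^{\alpha j+2}+C\theta_j\right).
$$

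Since $a>\alpha>1/2$, this forces $j\le2I+O(1)$. Hence $2^{r_k(J)}\le\max\{n_0,O(4^I)\}$ for every $J$. Lemmas 6 and 7 now give $\mathbb E\mathcal R_n(k)\le n_0^\mu+O(1)$, and $\tilde{\mathcal R}_n=\mathcal R_n(k)$ for $n\ge n_0$. ∎

### 5.4 Discussion

Theorems 2 and 3 together prove (1). For a gap of order $n^{0.6}$, for example, the optimal exponent is $5/9$ with two experts and $5/6$ with three or more. For linear losses, the lazy subgradient method achieves exponent $1/2$ in both cases.

A guarantee for a gap of order $\sqrt n$ or less implies the same guarantee for the gap $n^a$, for every $a>1/2$ and all large $n_0$. Both expressions in (1) tend to 1 as $a\downarrow1/2$. So at the gap used by Anderson and Leith, any learner with finite settling cost under subgradient feedback must randomise, must have $M(n_0)\ge n_0^{1-o(1)}$, and must have worst-case regret $\Omega(\sqrt{n\log n})$. No choice of bias or adaptive step size avoids this.

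## 6. Summary and Conclusions

A gap in the true convex losses can be turned into bounded regret using one subgradient per step, but at a higher price than for linear losses. For every fixed number of experts and every gap exponent $a\in(1/2,1)$, we have found the optimal exponent of the settling cost and the optimal order of the worst-case regret.

We have not shown that a finite settling cost is achievable at $a=1/2$ itself, where we give only lower bounds. The subpolynomial factors in $M(n_0)$ and the best dependence on $K$ also remain open.

## Appendix

The following variant of Prod with weight sharing supplies (6). Guarantees of this kind are known (see Section 1.1), and we include a proof of the form that we use.

**Lemma 8 (Anchored Prod).** *Let $T\ge\max\{K,3\}$ satisfy $\eta:=\sqrt{(\log T)/T}\le1/8$, and fix an anchor $k_0$. There is a deterministic rule choosing $v_i\in\mathcal S$ from $\hat\ell_1,\dots,\hat\ell_{i-1}$ with the following property. If $\|\hat\ell_i\|_\infty\le2$ for all $i$, then*

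$$\sum_{i\in\mathcal I}\hat\ell_i^T(e_k-v_i)\ge-21\sqrt{T\log T}$$

*for every $k$ and every interval $\mathcal I\subseteq[1,T]$. If $k=k_0$ and $\mathcal I$ starts at 1, the sum is at least $-2K/\sqrt T$.*

**Proof.** Let $\sigma=T^{-2}$. For $k\ne k_0$, put $v_{k,1}=\sigma$ and $y_{k,i}=\hat\ell_{k_0,i}-\hat\ell_{k,i}\in[-4,4]$, and update

$$
z_{k,i}=v_{k,i}(1+\eta y_{k,i})+\sigma,\qquad \Delta_i=\Big(\sum_{k\ne k_0}z_{k,i}-1\Big)^+,\qquad v_{k,i+1}=\frac{z_{k,i}}{1+\Delta_i}.
$$

The anchor receives the remaining weight. Since $\Delta_i\le1$, all the other weights lie in $[\sigma/2,1]$.

Write $s_i=\sum_{k\ne k_0}v_{k,i}$ and $G_i=\hat\ell_i^T(e_{k_0}-v_i)=\sum_{k\ne k_0}v_{k,i}y_{k,i}$. Then

$$
\eta G_i=s_{i+1}-s_i+\Delta_i-(K-1)\sigma.
$$

Summing over an initial interval gives $\eta\sum G_i\ge-K\sigma(T+1)\ge-2K/T$, which proves the last claim. Summing over any interval gives
$$\eta\sum G_i\ge\sum\Delta_i-2,$$
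which proves the first claim for $k=k_0$.

For $k\ne k_0$, use $\log(1+x)\ge x-x^2$ on $[-1/2,1/2]$ to get

$$
\log v_{k,i+1}\ge\log v_{k,i}+\eta y_{k,i}-16\eta^2-\Delta_i.
$$

Hence $\eta\sum y_{k,i}\le\log(2/\sigma)+16\log T+\sum\Delta_i$ on every interval. Subtracting gives $\eta\sum(G_i-y_{k,i})\ge-21\log T$. Finally, $G_i-y_{k,i}=\hat\ell_i^T(e_k-v_i)$. ∎
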